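# Lot-Sizing when Orders Have Both a Production and a Delivery Time Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single item lot-sizing is well understood when the orders have production time windows, and also when they have delivery time windows. We ask what happens when the same order has one window of each kind.

The problem becomes strongly NP-hard in two settings in which either window alone is easy: without capacities under general costs, and with constant capacity 3, no production costs and unit storage costs. Without capacities, and also with some fixed capacity and these same Wagner-Whitin costs, there are $n$-period instances for which every tight extended formulation has size $2^{\Omega(n/\log n)}$.

For the uncapacitated problem with nonnegative costs, we then give a $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(1/\varepsilon^3)}$ times a fixed polynomial. We also give a linear programming relaxation with the same guarantee and size. Both allow backlogging and arbitrary client-specific earliness and lateness penalties, provided that these are nonnegative and monotone on each side of a target date.

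**Keywords:** lot-sizing, time windows, extended formulations, approximation schemes

## 1 Introduction

An order in a lot-sizing problem can be restricted in time in two ways. A *production* window, as in Brahimi [3], says when the order may be manufactured. It then stays in stock until the window closes. A *delivery* window, as in Lee, Çetinkaya and Wagelmans [13], says when the client will accept it. Earlier production is allowed, and storage is paid until the window opens.

Wolsey [16] studies the two models side by side. For constant capacities and Wagner-Whitin costs, he obtains a tight formulation of polynomial size for each of them from a single theorem on mixing sets. This common proof suggests that the models can be merged. Suppose that the material for order $k$ arrives in period $b^k$, that the client accepts delivery from period $a^k$ on, and that the deadline is $e^k$. Production windows are the case $a^k=e^k$, and delivery windows the case $b^k=1$. Does the problem with all three dates remain easy? Extending the notation of [16], we denote it by $\{LS,WW\}-\{U,CC\}-TWPD$.

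Later work has enlarged the polynomial cases of the separate models. Without capacities, general costs are handled by Hwang [10] for production windows and by Hwang and Jaruphongsa [11] for delivery windows. Hwang et al. [12] give a combinatorial algorithm for constant capacities and non-speculative costs. Absi et al. [1] add early production, backlogging and lost sales to production windows; see [4] for a survey. To our knowledge an order carries a single window in all of these models. The closest hardness result that we know is that of Akartunalı and Dauzère-Pérès [2] for stochastic demand timing. It uses backlog costs that depend on both the period and the demand, whereas our hard instances have no backlogging and a single storage rate.

We prove the following.

i) $LS-U-TWPD$ is strongly NP-hard, even with unit orders, unit storage costs and single-peaked production costs.

ii) $WW-CC-TWPD$ is strongly NP-hard, even with capacity $C=3$, zero production costs and unit storage costs.

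iii) For both problems, tight formulations need $2^{\Omega(n/\log n)}$ inequalities in the worst case, where for the second problem $C$ is a suitable constant. So Theorems 9 and 13 of [16] have no common generalization of polynomial size, whether or not $P=NP$.

iv) With nonnegative costs, $LS-U-TWPD$ has an approximation scheme with running time $2^{O(1/\varepsilon^3)}$ times a fixed polynomial, and an extended formulation of similar size that is tight up to a factor $1+\varepsilon$. The storage costs may be replaced by any nonnegative order-specific timing costs that first fall and then rise. By the proof of i), there is no fully polynomial scheme unless $P=NP$.

Section 2 collects facts on vertex covers and proves a result on families of intervals. Section 3 formulates the problem and proves i)–iii). Section 4 contains the approximation algorithm and its formulation, and Section 5 lists some open questions.

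## 2 Useful Results

Throughout, $[u,v]$ and $(u,v)$ denote closed and open intervals of integers.

### 2.1 Vertex Covers and Extension Complexity

For a polyhedron $P$, let $\mathrm{xc}(P)$ be the least number of inequalities in a linear system whose solution set has $P$ as an affine image. This number does not increase on passing to a face or an affine image, see [6]. For a graph $G$, let $\tau(G)$ be the minimum size of a vertex cover, and $VC(G)$ the convex hull of the incidence vectors of vertex covers.

**Theorem 1** *i) [7] Computing $\tau(G)$ is NP-hard for graphs of maximum degree 3.*

*ii) [8] There is an infinite family of graphs of bounded degree with $\mathrm{xc}(VC(G))\ge 2^{\Omega(\nu/\log\nu)}$, where $\nu$ is the number of nodes.*

Part ii) is stated in [8] for the independent set polytope, which is affinely isomorphic to $VC(G)$.

Let $G$ have $m$ edges, and let $G'$ be obtained by inserting two new nodes into every edge. The next fact goes back to Poljak [15].

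**Observation 1** *$\tau(G')=\tau(G)+m$, and $VC(G)$ is a projection of a face of $VC(G')$.*

Indeed, a cover of $G'$ contains at least one new node from each edge of $G$, and contains both if it misses both ends of that edge. Conversely, a cover of $G$ extends to a cover of $G'$ with exactly one new node per edge. This last condition defines the face.

### 2.2 Shrinking a Family of Intervals

The following result reduces the number of states in our dynamic program. It is in the spirit of the portals of Arora [17], with the portals placed at weighted quantiles.

**Proposition 2** *Let $I_i=[\lambda_i,\rho_i]\subseteq[1,n]$ be finitely many intervals with anchors $a_i\in I_i$ and positive weights of total $\Delta$. Let $M$ be a positive integer. In time polynomial in $M$, $n$ and the input length, one can find subintervals $\hat I_i=[\hat\lambda_i,\hat\rho_i]\subseteq I_i$ containing $a_i$ such that:*

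*i) for every $t$, each of the sets*
$$P_t=\{\hat\lambda_i:\hat\lambda_i\le t<a_i\},\qquad Q_t=\{\hat\rho_i:a_i\le t\le\hat\rho_i\}$$
*has at most $M\lceil\log_2 n\rceil+1$ elements;*

*ii) for every set $T$, the indices $i$ such that $T$ meets $I_i$ but not $\hat I_i$ have total weight at most $2\Delta/M$.*

**Proof:** We describe the left ends; the right ends are treated symmetrically. If $\lambda_i=a_i$, put $\hat\lambda_i=a_i$. Otherwise assign $i$ to the smallest dyadic block $Y=[s2^d+1,(s+1)2^d]$ containing $\lambda_i$ and $a_i$. Then $\lambda_i$ lies in the left half of $Y$ and $a_i$ in the right half.

Consider the indices assigned to $Y$, and let $\Delta_Y$ be their weight. For $r=1,\dots,M$, let the mark $\zeta_r$ be the least integer such that those with $\lambda_i\le\zeta_r$ have weight at least $r\Delta_Y/M$. Put $\zeta_0=0$. Then $\zeta_M$ is the largest of the $\lambda_i$, and the indices with $\zeta_{r-1}<\lambda_i<\zeta_r$ weigh at most $\Delta_Y/M$. Let $\hat\lambda_i$ be the least mark that is at least $\lambda_i$. It lies in the left half of $Y$.

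If $\hat\lambda_i\le t<a_i$, then $t$ lies in the block of $i$. At most $\lceil\log_2n\rceil$ of the blocks used contain $t$, and each has at most $M$ marks. This gives i). The extra element allows for $\hat\rho_i=a_i=t$.

Now suppose that $i$ is assigned to $Y$, and that $T$ meets $[\lambda_i,a_i]$ but not $[\hat\lambda_i,a_i]$. Then the last point $t$ of $T$ in the left half of $Y$ satisfies $\zeta_{r-1}<\lambda_i\le t<\zeta_r$ for some $r$. As $t$ determines $r$, these indices weigh at most $\Delta_Y/M$. Summing over the blocks and the two sides gives ii). $\square$

## 3 Orders with Both Time Windows

### 3.1 MIP Formulations

There are $n$ periods, with nonnegative integer production, storage and set-up costs $p_t,h_t,q_t$ and capacity $C$. Order $k$ has a positive integer size $D^k$, a production window $[b^k,e^k]$ and a delivery window $[a^k,e^k]$, where $b^k\le a^k\le e^k$.

As $h\ge0$, a unit is best delivered as early as possible. So a unit of order $k$ produced in period $t$ costs
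$$c^k_t=p_t+\sum_{u=t}^{a^k-1}h_u,$$
where the sum is empty if $t\ge a^k$. Let $z^k_t$ be the amount of order $k$ produced in $t\in[b^k,e^k]$, $x_t$ the total production in $t$, and $y_t$ the set-up variable. The problem is
$$\min\ \sum_{k,t}c^k_tz^k_t+\sum_tq_ty_t$$
$$\sum_{t=b^k}^{e^k}z^k_t=D^k\ \text{ for all }k,\qquad x_t=\sum_kz^k_t\le Cy_t\ \text{ for all }t,\qquad z\ge0,\ y\in\{0,1\}^n.$$
In the uncapacitated case $C=\sum_kD^k$. We call $t$ *open* if $y_t=1$. Let $\Phi(y)$ be the least production and storage cost for given $y$, with $\Phi(y)=\infty$ if no feasible plan exists. Put
$$\mathcal E=\mathrm{conv}\{(y,\eta)\in\{0,1\}^n\times\mathbb R:\ \eta\ge\Phi(y)\}.$$

**Definition 1** *Fix the orders, $p$, $h$ and $C$. A linear system in the variables $y,\eta$ and any others is* tight *if, for every $q\in\mathbb R^n$, the minimum of $\eta+qy$ over it equals $\min_y[\Phi(y)+qy]$.*

Here $\eta$ stands for the production and storage cost. The system may depend on $p$ and $h$, so tightness asks for less than a description of the convex hull of the feasible plans.

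**Observation 2** *A tight system has at least $\mathrm{xc}(\mathcal E)-1$ inequalities.*

To see this, project the system onto $(y,\eta)$ and add the ray in direction $\eta$. The result and $\mathcal E$ are epigraphs of proper polyhedral convex functions with the same conjugate, so they coincide.

One case is immediate.

**Observation 3** *If there are no capacities and $p$ is nonincreasing, each order can be produced in the last open period of its production window. The problem is then a shortest path problem with $O(n^2)$ arcs, one for each possible pair of consecutive set-ups.*

We now show that neither hypothesis can be dropped.

### 3.2 The Uncapacitated Case with General Costs: $LS-U-TWPD$

One construction serves for both hardness results. Let $G$ have nodes $1,\dots,\nu$ and edges $1,\dots,m$. Let $g\ge0$ be an integer, and put $\omega=g+4m+1$ and $n=\omega+2\nu+g$. Take $h_t=1$ for all $t$. The horizon is divided into five zones, with *ranks* and *prices* as follows.

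| Zone | Periods | Rank of $t$ | Price $\pi_t$ |
|---|---|---|---|
| $A$ | $[1,g]$ | $0$ | $t$ |
| $L$ | $[g+1,g+2m]$ | $t-g$ | $t+\mathrm{rank}(t)$ |
| middle | $[g+2m+1,\omega+\nu]$ | none | $\omega+\nu+1$ |
| $R$ | $[\omega+\nu+1,\omega+2\nu]$ | $\omega+2\nu+1-t$ | $\omega+\mathrm{rank}(t)$ |
| $B$ | $[\omega+2\nu+1,n]$ | $0$ | $\omega$ |

The periods of $A\cup L$ are *left* periods and those of $R\cup B$ are *right* periods. Ranks and prices increase towards the middle.

For $0\le i\le2m$ and $0\le j\le\nu$, with $i,j\ge1$ if $g=0$, an *order of type $(i,j)$* has the following dates:

- $b$ is the first left period of rank $i$;
- $e$ is the last right period of rank $j$;
- $a=\omega+j-i$, which is a middle period.

**Observation 4** *With production costs $\pi$, a unit of type $(i,j)$ costs $\omega+j$ in the left periods of rank $i$ and in the right periods of rank $j$. It costs at least $\omega+j+1$ in every other period of its production window.*

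Indeed, the window consists of the left periods of rank $i'\ge i$, the middle periods, and the right periods of rank $j'\ge j$. The respective unit costs are $i'+a=\omega+j+(i'-i)$, at least $\omega+\nu+1$, and $\omega+j'$. Thus the third date lets us make an order indifferent between any chosen left period and any chosen right period.

We identify $L\cup R$ with the nodes of $G'$. Node $j$ of $G$ is the right period of rank $j$. The two new nodes on edge $r$ are the periods $g+2r-1$ and $g+2r$. Let $L_1=\{g+2r-1:1\le r\le m\}$. Each edge of $G'$ gives an *edge order* of size 1:

- An edge joining the left period of rank $i$ to the right period of rank $j$ gives an order of type $(i,j)$.
- The edge $\{g+2r-1,g+2r\}$ gives a *short* order with $b=g+2r-1$ and $a=e=g+2r$. With production costs $\pi$, it costs $g+4r-1$ in its first period and $g+4r$ in its second.

Consider an instance made up of the edge orders and possibly further orders of the types $(i,j)$. Put
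$$\Psi(z)=\sum_{k,t}\big(\pi_t+(a^k-t)^+\big)z^k_t,\qquad \Phi_0=\sum_{r=1}^m(g+4r)+\sum_{i,j}\ \sum_{k\text{ of type }(i,j)}D^k(\omega+j).$$
Let $\mathrm{unc}(y)$ be the number of edges of $G'$ with no open end, and write $y(X)=\sum_{t\in X}y_t$. A plan is *direct* if two conditions hold. First, orders of type $(i,j)$ use only left periods of rank $i$ and right periods of rank $j$. Second, each short order is produced entirely in its first period whenever that period is open.

**Proposition 3** *Every feasible $(z,y)$ satisfies $\Psi(z)+y(L_1)\ge\Phi_0+\mathrm{unc}(y)$. For a direct plan, $\Psi(z)+y(L_1)=\Phi_0$.*

**Proof:** The short order of edge $r$ contributes at least $g+4r-y_{g+2r-1}$ to $\Psi$, with equality in a direct plan. Its edge has an open end by feasibility. By Observation 4, an order of type $(i,j)$ contributes at least $\omega+j$ per unit, again with equality in a direct plan. If it is the order of an edge with no open end, it contributes at least $\omega+j+1$. $\square$

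**Proposition 4** *Suppose that the instance and a vector $\kappa\in\mathbb R^n$ satisfy:*

*a) $\Phi(y)+\kappa y\ge\Phi_0+\mathrm{unc}(y)$ for all $y\in\{0,1\}^n$;*

*b) every vertex cover of $G'$ is the set of open periods in $L\cup R$ of some $y$ with $\Phi(y)+\kappa y=\Phi_0$.*

*Then for the set-up costs $q=\kappa+\mathbf 1_{L\cup R}$ the optimal value is $\Phi_0+m+\tau(G)$. Moreover $\mathrm{xc}(\mathcal E)\ge\mathrm{xc}(VC(G))$.*

**Proof:** By a), a solution costs at least $\Phi_0+y(L\cup R)+\mathrm{unc}(y)$. Adding one end of each uncovered edge to the open nodes gives a cover, so this is at least $\Phi_0+\tau(G')$. By b) the bound is attained.

Also by a), the inequality $\eta+\kappa y\ge\Phi_0$ is valid for $\mathcal E$. By a) and b), the face that it defines projects onto $VC(G')$. Observation 1 now gives both claims. $\square$

**Theorem 5** *$LS-U-TWPD$ is strongly NP-hard, and has no fully polynomial approximation scheme unless $P=NP$. There is an infinite family of instances for which every tight formulation has $2^{\Omega(n/\log n)}$ inequalities. These statements hold even if all orders have size 1, $h_t=1$ for all $t$, and $p$ is first nondecreasing and then nonincreasing.*

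**Proof:** Take $g=0$, $p=\pi$, the edge orders only, and $\kappa=\mathbf 1_{L_1}$. The production and storage cost is $\Psi(z)$, so Proposition 3 gives a). If the open periods form a cover of $G'$, each edge order can be produced at an open end of its edge so that the plan is direct. This gives b).

For graphs of bounded degree, $n=\Theta(\nu)$, all data are $O(n)$, and the optimal value is an integer of order at most $n^2$. The claims follow from Proposition 4, Theorem 1 and Observation 2. $\square$

### 3.3 Constant Capacity and Wagner-Whitin Costs: $WW-CC-TWPD$

The prices $\pi$ are speculative on the left of the horizon. We now remove all production costs, and make $\pi$ reappear as the dual prices of the capacity constraints.

**Theorem 6** *Let $p_t=0$ and $h_t=1$ for all $t$. With $C=3$, $WW-CC-TWPD$ is strongly NP-hard, and has no fully polynomial approximation scheme unless $P=NP$. For some constant $C$, there is an infinite family of instances for which every tight formulation has $2^{\Omega(n/\log n)}$ inequalities.*

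**Proof:** Let $C\ge3$ be an integer bounding the degrees of $G$, and hence those of $G'$. Take $g=2m+\nu+2$. To the edge orders add the following *fillers*:

- for each $i\in[1,2m]$, an order of type $(i,0)$ and size $C$, belonging to the left period of rank $i$;
- for each $j\in[1,\nu]$, an order of type $(0,j)$ and size $C$, belonging to the right period of rank $j$;
- one order of type $(0,0)$, whose size in $[C,2C-1]$ makes the total demand a multiple of $C$.

Put $\kappa=C\pi+\mathbf 1_{L_1}$. The storage cost of a feasible $(z,y)$ is $H(z)=\Psi(z)-\pi x$, so
$$H(z)+\kappa y=\Psi(z)+y(L_1)+\sum_t\pi_t(Cy_t-x_t).\tag{1}$$
The last sum is nonnegative. Hence Proposition 3 gives condition a) of Proposition 4.

For b), take a cover $S$ of $G'$ and open its periods. We construct a direct plan with $x=Cy$.

1. Produce each edge order at an end of its edge that lies in $S$, preferring the first period for short orders. No period receives more than $C$ units.
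2. Bring the production of each period of $S$ up to exactly $C$, using its own filler.
3. Send what remains of the fillers of type $(i,0)$, $i\ge 1$, to $B$. Send what remains of those of type $(0,j)$, $j\ge1$, to $A$.
4. Split the filler of type $(0,0)$ between $A$ and $B$, sending fewer than $C$ units to $B$, so that the load of $B$ becomes a multiple of $C$.

The total demand is a multiple of $C$, so the load of $A$ is now a multiple of $C$ too. The two loads are at most $(2m+1)C$ and $(\nu+2)C$, and so at most $gC$. An order sent to $A$ or $B$ may use any period of that zone. We can therefore open just enough periods of $A$ and $B$ to produce these loads at full capacity.

The plan is direct and has $x=Cy$. By Proposition 3, the right-hand side of (1) equals $\Phi_0$, and b) follows.

For constant $C$ we again have $n=\Theta(\nu)$, data that are $O(n)$ and an integer optimal value that is $O(n^2)$. Apply Proposition 4 and Observation 2, together with Theorem 1 i) for $C=3$ and Theorem 1 ii) for $C$ a bound on the degrees in that family. $\square$

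A standard matching gadget shows that the value 3 cannot be lowered, unless $P=NP$.

**Observation 5** *With integer order sizes and $C\in\{1,2\}$, the problem is polynomial for general costs.*

Indeed, for fixed $y$ there is an integer optimal plan, and a feasible instance has at most $2n$ units of demand. Create a node for each unit, and for each period two nodes $t',t''$ joined by an edge of cost 0. For $t\in[b^k,e^k]$, join each unit of order $k$ to $t'$ at cost $q_t+c^k_t$ and, if $C=2$, to $t''$ at cost $c^k_t$. A cheapest matching covering all units and all nodes $t'$ is an optimal plan.

## 4 An Approximation Scheme for the Uncapacitated Problem

### 4.1 Order-Specific Timing Costs

We treat a more general model. Order $k$ has a target date $a^k\in[1,n]$ and a *timing cost* $f_k:[1,n]\to\mathbb Z_+\cup\{\infty\}$. This function is nonincreasing on $[1,a^k]$, nondecreasing on $[a^k,n]$, and finite at $a^k$. A unit of order $k$ produced in $t$ costs $p_t+f_k(t)$, where $p\in\mathbb Z^n_+$.

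For $LS-U-TWPD$, take $f_k(t)=\sum_{u=t}^{a^k-1}h_u$ on $[b^k,e^k]$ and $f_k(t)=\infty$ elsewhere. Backlogging beyond the delivery window, cancellation dates and client-specific storage rates all fit the model.

For a set $S$ of open periods put
$$c_k(S)=\min_{t\in S}\,[p_t+f_k(t)],\qquad V(S)=\sum_kD^kc_k(S),\qquad q(S)=\sum_{t\in S}q_t.$$
The set $S$ is *feasible* if $V(S)<\infty$. We define $\mathcal E$ as before, with $\Phi(\mathbf 1_S)=V(S)$. Let $U\ge2$ bound the $p_t$ and the finite values of the $f_k$.

**Theorem 7** *For $0<\varepsilon\le1$ and set-up costs $q$ of any sign, one can find a set $S$ with*
$$q(S)+V(S)\le\min_{S^*}\,[\,q(S^*)+(1+\varepsilon)V(S^*)\,]$$
*in time $2^{O(1/\varepsilon^3)}$ times a polynomial in the input length whose degree does not depend on $\varepsilon$. In particular, $S$ is $(1+\varepsilon)$-optimal when $q\ge0$.*

We divide the production costs into wide bands, using the shifting technique of Hochbaum and Maass [9] on a logarithmic scale. The open periods of the cheaper bands cut the horizon into independent pieces. Inside one piece and one band, Proposition 2 reduces the problem to a small shortest path problem.

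### 4.2 Bands and Estimated Costs

Add dummy periods $0$ and $n+1$, with production cost 0 and with all timing costs infinite. Put $N=\lceil7/\varepsilon\rceil$ and $J=1+\lceil(\log_2U)/N\rceil$. Fix a *shift* $\sigma\in[0,N-1]$, and let
$$\mu_j=2^{\sigma+(j-2)N}\quad\text{for }j=1,\dots,J+1.$$
Thus $\mu_1<1$ and $\mu_{J+1}\ge U$. *Band* 0 consists of the periods $t\in[1,n]$ with $p_t=0$. For $1\le j\le J$, band $j$ consists of those with $\mu_j<p_t\le\mu_{j+1}$.

For $0\le j\le J+1$, let $S^j$ consist of $0$, $n+1$ and the periods of $S$ in the bands below $j$. A *$j$-gap* of $S$ is a pair $l<r$ of consecutive elements of $S^j$. For $j\ge1$ define
$$W(j,l,r)=\{k:\ l<a^k\le r,\ \ \min(f_k(l),f_k(r))>\mu_j\}.$$
Order $k$ is *waiting at level $j$* if it belongs to $W(j,l,r)$ for the $j$-gap with $l<a^k\le r$. By the shape of $f_k$, its minimum over $S^j$ is attained at $l$ or $r$. This gives:

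**Observation 6** *Order $k$ is waiting at level $j$ if and only if no $t\in S$ has $\max(p_t,f_k(t))\le\mu_j$. Hence:*

*i) if $k$ is waiting at level $j$, then $c_k(S)>\mu_j$, and $k$ is waiting at all the levels $1,\dots,j$;*

*ii) if $k$ is not waiting at level $j$, then $c_k(S)\le2\mu_j$, and $c_k(S)=0$ when $j=1$;*

*iii) $S$ is feasible if and only if no order is waiting at level $J+1$.*

We say that $k$ is *settled in band $j$* if it is waiting at level $j$ but not at level $j+1$. For feasible $S$, every order either has cost 0 or is settled in exactly one band.

Now fix $j\in[1,J]$ and $l<r$ with $p_l,p_r\le\mu_j$, and write $\mu=\mu_j$. The set of thresholds
$$\Theta=\{\mu2^d(1+s/N):\ d\in[0,N-1],\ s\in[0,N]\}$$
has $N^2+1$ elements. They run from $\mu$ to $\mu_{j+1}$, with consecutive ratios at most $1+1/N$.

For $k\in W(j,l,r)$ and $i\in[1,2^N]$, let
$$I_{ki}=\{t\in[l,r]:f_k(t)\le i\mu\}.$$
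If it is nonempty, this set is an interval of $[1,n]$ containing $a^k$. Apply Proposition 2 to the nonempty $I_{ki}$, with anchors $a^k$, weights $D^k$ and
$$M=4^{N+1}(N^2+1).$$
We obtain intervals $\hat I_{ki}$ and sets $P_t,Q_t$, which depend on $(\sigma,j,l,r)$ but not on $S$. If $I_{ki}$ is empty, so is $\hat I_{ki}$.

For a set $T$ of periods of band $j$ lying in $(l,r)$, put $T_\theta=\{l,r\}\cup\{t\in T:p_t\le\theta\}$. The *estimated cost* of order $k$ is
$$\gamma_k(T)=\min\Big(\{2\mu_{j+1}\}\cup\{\theta+i\mu:\ \theta\in\Theta,\ i\in[1,2^N],\ T_\theta\cap\hat I_{ki}\ne\emptyset\}\Big).\tag{2}$$
Given a feasible $S$, charge an order $k$ settled in band $j$ the amount $D^k\gamma_k(T)$. Here $(l,r)$ is its $j$-gap, and $T$ is the set of periods of $S$ in band $j$ that lie in $(l,r)$. Let $V_\sigma(S)$ be the total charge.

**Proposition 8** *For feasible $S$, we have $V(S)\le V_\sigma(S)$ for every $\sigma$, and $V_\sigma(S)\le(1+\varepsilon)V(S)$ for some $\sigma$.*

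**Proof:** Write $c_k=c_k(S)$. A point of $T_\theta\cap\hat I_{ki}$ is an open period in which $k$ costs at most $\theta+i\mu$ per unit. Also $c_k\le2\mu_{j+1}$ if $k$ is settled in band $j$. So $\gamma_k\ge c_k$ for settled orders, and the first claim follows.

For the second claim, let $E^\sigma_k$ be the sum of those $\mu_j$ that are smaller than $c_k$. Call $k\in W(j,l,r)$ *unlucky* if, for some $\theta$ and $i$, the set $T_\theta$ meets $I_{ki}$ but not $\hat I_{ki}$.

*Orders that are unlucky in the band in which they are settled.* Let $D(W)$ be the total size of the orders in $W(j,l,r)$. The intervals $I_{ki}$ have total weight at most $2^ND(W)$. Applying Proposition 2 ii) to each $T_\theta$, we see that the unlucky orders of this gap have total size at most $(N^2+1)2^{N+1}D(W)/M$. A unit is charged at most $2^{N+1}\mu$, so by the choice of $M$ their total charge is at most $\mu D(W)$.

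Now sum over all $j$ and all $j$-gaps. By Observation 6 i), the result is at most $\sum_kD^kE_k^\sigma$.

*The other settled orders.* Let $k$ be settled in band $j$, and not unlucky there. If $c_k>\mu_{j+1}$, then $\gamma_k\le2\mu_{j+1}\le c_k+E^\sigma_k$.

Otherwise, let $t\in S$ attain $c_k$, so that $p_t,f_k(t)\le\mu_{j+1}$. Let $\theta$ be the least threshold with $\theta\ge p_t$, and let $i=\max(1,\lceil f_k(t)/\mu\rceil)$. If $t\in[l,r]$, then $t\in T_\theta\cap I_{ki}$. If not, one of $l,r$ lies between $t$ and $a^k$, and that period belongs to $T_\theta\cap I_{ki}$. In both cases $T_\theta$ also meets $\hat I_{ki}$, since $k$ is not unlucky. Using $\mu<c_k$, we get
$$\gamma_k\le\theta+i\mu\le(1+1/N)p_t+\mu+f_k(t)+\mu\le(1+1/N)c_k+2E^\sigma_k.$$

Altogether, $V_\sigma(S)\le(1+1/N)V(S)+3\sum_kD^kE^\sigma_k$. The numbers $\mu_j$ belonging to different pairs $(\sigma,j)$ are distinct powers of two, so $\sum_\sigma E^\sigma_k\le2c_k$. The average of $V_\sigma(S)$ over the $N$ shifts is therefore at most $(1+7/N)V(S)\le(1+\varepsilon)V(S)$. $\square$

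### 4.3 A Dynamic Programming Algorithm

We now minimize $q(S)+V_\sigma(S)$ exactly. For each triple $(j,l,r)$ as above, we construct an acyclic network $\mathcal N(j,l,r)$.

An *inner node* is a triple $(t,\alpha,\beta)$. Here $t\in(l,r)$ is a period of band $j$, and $\alpha=(\alpha_\theta)$, $\beta=(\beta_\theta)$ are indexed by $\Theta$. Each $\alpha_\theta$ is an initial segment of $P_t$, and each $\beta_\theta$ is a final segment of $Q_t$.

The *source* has period $l$, with all $\alpha_\theta=P_l$ and all $\beta_\theta=\emptyset$. The *sink* has period $r$, with all $\alpha_\theta=\emptyset$ and all $\beta_\theta=Q_r$. Note that $Q_l=P_r=\emptyset$, because all anchors lie in $[l+1,r]$.

There is an arc from $(u,\alpha,\beta)$ to $(v,\alpha',\beta')$ if $u<v$ and, for every $\theta\in\Theta$,
$$\alpha'_\theta=\begin{cases}P_v&\text{if }p_v\le\theta\\ \alpha_\theta\cap P_v&\text{otherwise,}\end{cases}\qquad\qquad \beta_\theta=\begin{cases}Q_u&\text{if }p_u\le\theta\\ \beta'_\theta\cap Q_u&\text{otherwise.}\end{cases}\tag{3}$$

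**Proposition 9** *For every set $T$ of periods of band $j$ in $(l,r)$, exactly one source-sink path has $T$ as its set of inner periods. If this path uses an arc from $(u,\alpha,\beta)$ to $(v,\alpha',\beta')$, then this arc alone determines $\gamma_k(T)$ for all $k\in W(j,l,r)$ with $u<a^k\le v$.*

**Proof:** Given $T$, the rules (3) determine the labels $\alpha$ forwards from the source and the labels $\beta$ backwards from the sink. We claim that in each period $t\in T\cup\{l,r\}$ they give
$$\alpha_\theta=\{\lambda\in P_t:[\lambda,t]\cap T_\theta\ne\emptyset\},\qquad\beta_\theta=\{\rho\in Q_t:[t,\rho]\cap T_\theta\ne\emptyset\}.\tag{4}$$
The first formula holds for $t=l$, as $l\in T_\theta$. Let $u<v$ be consecutive in $T\cup\{l,r\}$. If $p_v\le\theta$, then $v\in T_\theta$ and the formula holds at $v$. Otherwise $[\lambda,v]$ meets $T_\theta$ exactly when $\lambda\le u$ and $[\lambda,u]$ meets $T_\theta$. Any $\lambda\in P_v$ with $\lambda\le u$ also lies in $P_u$, so the formula passes from $u$ to $v$. The second formula follows in the same way, because any $\rho\in Q_u$ with $\rho\ge v$ lies in $Q_v$.

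The sets in (4) are initial and final segments respectively. So the path exists, and it is unique.

Now let $u<a^k\le v$ and $\hat I_{ki}=[\hat\lambda,\hat\rho]$. No point of $T_\theta$ lies in $(u,v)$. So by (4), $T_\theta$ meets $\hat I_{ki}$ if and only if $\hat\lambda\in\alpha_\theta$ or $\hat\rho\in\beta'_\theta$. These tests determine (2). $\square$

Let $\xi$ be an arc from period $u$ to period $v$. Define $\gamma(\xi)$ as the sum of $D^k\gamma_k$, evaluated by these tests, over the orders
$$k\in W(j,l,r)\setminus W(j+1,u,v)\quad\text{with }u<a^k\le v.$$
If $(l,r)$ is a $j$-gap of $S$ and $(u,v)$ is a $(j+1)$-gap, these are exactly the orders with $u<a^k\le v$ that are settled in band $j$. Put $q(\xi)=q_v$ if $\xi$ enters an inner node, and $q(\xi)=0$ otherwise.

For $j=0$ there is a single network $\mathcal N(0,0,n+1)$. Its nodes are $0$, $n+1$ and the periods of band 0, without labels. It has all forward arcs, with $\gamma(\xi)=0$ and with $q(\xi)$ as above.

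The recursion is
$$F(J+1,u,v)=\begin{cases}0&\text{if }W(J+1,u,v)=\emptyset\\ \infty&\text{otherwise,}\end{cases}$$
$$F(j,l,r)=\min_{\text{paths in }\mathcal N(j,l,r)}\ \sum_{\xi}\big[q(\xi)+\gamma(\xi)+F(j+1,u_\xi,v_\xi)\big]\quad\text{for }j=J,\dots,0,\tag{5}$$
where the sum is over the arcs $\xi$ of a source-sink path, and $u_\xi,v_\xi$ are the periods at the ends of $\xi$.

**Proof of Theorem 7:** Choosing $S$ amounts to choosing its periods in band 0, then its periods of band 1 in each 1-gap, and so on. By Proposition 9, each such choice is a path in the corresponding network. Every set-up cost and every charge occurs on exactly one arc. By Observation 6 iii), the terminal values exclude precisely the infeasible sets. Hence
$$F(0,0,n+1)=\min\{q(S)+V_\sigma(S):S\text{ feasible}\}.\tag{6}$$
Solve (5) for every shift and keep the best solution. Proposition 8 gives the stated guarantee.

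It remains to count the arcs. By (3), an arc is determined by $(u,v,\alpha,\beta')$. So by Proposition 2 i), a network has at most
$$(n+2)^2\,\big(M\lceil\log_2n\rceil+2\big)^{d}\quad\text{arcs, where }d=2(N^2+1).$$
Now $M^d=2^{O(N^3)}$ and $(1+\ln n)^d\le d!\,e\,n$. So this bound is $2^{O(N^3)}n^3$, and the same is true for the number of nodes.

Over all shifts there are $O((N+\log U)n^2)$ networks, giving $2^{O(1/\varepsilon^3)}n^5\log U$ nodes and arcs in total. Each family of intervals and each arc cost is computed in time $2^{O(N)}$ times a polynomial in the input length. $\square$

### 4.4 An Extended Formulation

The recursion can be turned into a linear program by the method of Eppen and Martin [5], in the form given to it by Martin, Rardin and Campbell [14].

Take the networks of all shifts. Delete those with $F=\infty$, and all arcs whose term $F(j+1,u_\xi,v_\xi)$ in (5) is infinite. These deletions do not depend on $q$. Introduce a variable $w_\xi\ge0$ for each arc and a variable $\phi_{\mathcal N}\ge0$ for each network. The constraints are:

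- In each network $\mathcal N$, the $w_\xi$ form a source-sink flow of value $\phi_{\mathcal N}$.
- The values $\phi$ of the networks of level 0 sum to 1.
- For each shift and each $j<J$, the value $\phi$ of $\mathcal N(j+1,u,v)$ equals the total flow on the arcs from period $u$ to period $v$ in the networks of level $j$ of that shift.
- $y_t$ is the total flow entering inner nodes of period $t$.
- $(1+\varepsilon)\eta\ge\sum_\xi\gamma(\xi)w_\xi$.

**Theorem 10** *In the model of Section 4.1, this system has $2^{O(1/\varepsilon^3)}n^5\log U$ variables and constraints, whatever the number of orders. Its projection $\mathcal E_\varepsilon$ onto $(y,\eta)$ satisfies*
$$\mathcal E\ \subseteq\ \mathcal E_\varepsilon\ \subseteq\ \{(y,\eta):(y,(1+\varepsilon)\eta)\in\mathcal E\}.$$
*In particular, for every $q\ge0$ the minimum of $\eta+qy$ over the system lies between $OPT/(1+\varepsilon)$ and $OPT$.*

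**Proof:** The size was bounded in Section 4.3.

For feasible $S$, choose $\sigma$ with $V_\sigma(S)\le(1+\varepsilon)V(S)$, and send one unit along each of the paths that represent $S$. This shows that $(\mathbf 1_S,V(S))\in\mathcal E_\varepsilon$. The first inclusion follows by convexity.

For the second inclusion, take a solution of the system and any $q\in\mathbb R^n$. The flow in $\mathcal N=\mathcal N(j,l,r)$ decomposes into source-sink paths, so (5) gives
$$\sum_{\xi\in\mathcal N}\big[q(\xi)+\gamma(\xi)+F(j+1,u_\xi,v_\xi)\big]w_\xi\ \ge\ \phi_{\mathcal N}F(j,l,r).$$
Add these inequalities over all networks. The terms in $F$ of levels $1,\dots,J$ cancel by the third constraint, and those of level $J+1$ are zero. Writing $F_\sigma$ for the function $F$ of shift $\sigma$, and using (6) and Proposition 8, we obtain
$$qy+(1+\varepsilon)\eta\ \ge\ \min_\sigma F_\sigma(0,0,n+1)\ \ge\ \min_S\,[q(S)+V(S)].$$
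Since $\mathcal E$ is the epigraph of a proper polyhedral convex function and $q$ is arbitrary, it follows that $(y,(1+\varepsilon)\eta)\in\mathcal E$. $\square$

## 5 Concluding Remarks

For fixed $\varepsilon$, Theorem 10 gives a relaxation of polynomial size for the very polyhedra that need $2^{\Omega(n/\log n)}$ inequalities in Theorem 5. Its constraints depend on $p$ and it does not contain the variables $x_t$, so it cannot simply be added to a multi-item model with shared capacity. Theorem 7 does apply to the Lagrangian subproblems of such a model, since the multipliers only add nonnegative terms to $p$ and $q$. We have not tried to optimize the dependence on $\varepsilon$, and as it stands the scheme is not practical.

The main question left open is whether $WW-CC-TWPD$ has a polynomial time approximation scheme. The fillers of Theorem 6 add a large constant to the objective, so that proof does not rule one out. The decomposition into gaps in Section 4 also fails when a cheap period can be full.

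Finally, both reductions use orders with $1<b^k<a^k<e^k$. We do not know the complexity of the problems in which the two kinds of window occur in the same instance, but never in the same order.
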